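# The Price of Discarding Obsolete Messages: Age of Information in Multi-Stage Networks with Overtaking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Status messages that travel in parallel can overtake each other, which lowers the age of information (AoI). We determine how much of this benefit survives on a line of $n$ links when every relay discards obsolete messages. Transit times are independent and exponential with common mean $1/\mu$, and messages are never duplicated. For a generation rate $\lambda\ge\mu$, let $\ell=\max\{1,\,n-\lfloor\log_2\ln\max(e,\lambda/\mu)\rfloor\}$. We prove that no causal policy, even with full knowledge of the network state, has a mean age below $(\ell-C\ln 2\ell)/\mu$, where $C$ is an absolute constant. A Poisson source with immediate forwarding and no window limit attains $(\ell-\frac{3\sqrt3}{4\pi}\ln\ell+O(1))/\mu$, uniformly in $n$ and $\lambda$. For fixed $\lambda$, the same expansion in $n$ holds for every window of size at least two, and the age is asymptotically Gaussian. This gives the many-stage solution of a problem left open by Rizk and Le Boudec. In contrast, at fixed $\lambda$, relays that also forward obsolete messages save $(1+o(1))\sqrt{n\ln n}$ mean transit times.

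## I. Introduction

A controller that acts on remote measurements needs these measurements to be recent. The standard measure of recency is the age of information, the time since the freshest received message was generated [2]. When messages take independent delays, a late message can be overtaken by a fresher one, so the receiver need not wait for it [3], [4].

Rizk and Le Boudec [1] computed the age distribution for one such link. Their sender is limited by a window of $I_{\max}$ non-obsolete messages, and each delivery flushes all older messages. They left multi-stage networks open.

Several stages raise a new question. An overtaken message is useless to the relay that receives it, but it could regain the lead on a later link. Discarding it therefore has a cost. We ask how large this cost is, and whether faster sampling, larger windows or better control can recover it.

The **key differences** between this work and [1], [7], [8] are: (i) the number of stages is arbitrary, and overtaking is possible on each of them; (ii) our lower bound covers all causal policies that discard obsolete messages; (iii) we obtain the age by counting how often the foremost message is overtaken, without solving for the stationary law of the network.

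We assume throughout identical exponential links and no duplication of messages. With time measured in mean transit times, and with $\ell$ as in the abstract, our contributions are as follows.

- Every causal policy that discards obsolete messages has mean age at least $\ell-C\ln 2\ell$ (Theorem VI.1). Squaring a large generation rate changes $\ell$ by at most one.
- The tandem of $n$ stages of [1] has mean age $n-\frac{3\sqrt3}{4\pi}\ln n+O(1)$, for every fixed $\lambda$ and every $I_{\max}\ge2$. For $I_{\max}=\infty$, the formula holds with $\ell$ in place of $n$, uniformly in $\lambda\ge\mu$ (Theorem VI.2). For $\lambda\ge\mu$ and large $\ell$, the optimal mean age is therefore $\ell-\Theta(\ln\ell)$.
- An elementary computation shows that forwarding every message gives $n-(1+o(1))\sqrt{n\ln n}$ at fixed $\lambda$ (Section VII). On a long path, discarding thus forfeits almost the whole benefit of overtaking, whatever the policy.

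## II. Problem Statement and System Model

The source is node $0$ and the receiver is node $n$. Link $k$ joins node $k$ to node $k+1$ and can carry any number of messages in parallel. Transit times are independent and exponential with rate $\mu$. From now on $\mu=1$, so $\lambda$ stands for $\lambda/\mu$. The age at the receiver is
$$X_n(t)=t-\max\{\text{timestamps received by node }n\text{ up to time }t\}.$$

Under the *discard rule*, a node drops an arriving message if it has already received a fresher one. Once a message reaches node $k+1$, all older messages at node $k$ or on link $k$ are useless, and we regard them as flushed at once. Messages are never copied. We study three systems.

1. An *admissible policy of rate $\lambda$* starts from an empty network with $X_n(0)\ge0$ and obeys the discard rule. It decides when messages are generated, transmitted, interrupted, stored or dropped. It may be randomized and may use the entire past of the whole network. The number $G(T)$ of messages generated by time $T$ satisfies $\limsup_{T\to\infty} \mathbb E G(T)/T\le\lambda$.
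2. The *tandem* consists of $n$ stationary $M/M/I_{\max}/I_{\max}^*$ stages of [1] in series. The source is Poisson with rate $\lambda$. Each node forwards an informative message immediately, unless its outgoing link holds $I_{\max}$ non-obsolete messages. In that case it drops the message.
3. The *forward-all* system has the same Poisson source, no window and no discard rule. Every message is forwarded immediately.

**Table I: Notation List**

| Symbol | Meaning |
|---|---|
| $\Lambda$, $\ell$ | $\Lambda=\lfloor\log_2\ln\max(e,\lambda)\rfloor$ and $\ell=\max(1,n-\Lambda)$ |
| $\kappa$ | $3\sqrt3/(4\pi)\approx0.4135$ |
| $\Gamma_n$ | Sum of $n$ independent unit exponentials |
| $X_n$ | Stationary age at node $n$ |
| $Y_n(s)$ | Time from $s$ until node $n$ first receives a message generated after $s$ |
| $C,c$ | Positive constants that may change from line to line |
| w.o.p. in $T$ | With failure probability at most $C_DT^{-D}$ for every $D$ |

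## III. A Race Approach to the AoI

### A. Time Inversion

For $s<t$, the inequality $t-s<Y_n(s)$ says that the freshest timestamp received by time $t$ is at most $s$. In a stationary system this gives the familiar identity
$$X_n\overset{d}{=}Y_n(0).\tag{1}$$

Now consider an admissible policy, and let $\varphi$ be nondecreasing and 1-Lipschitz with $\varphi(0)=0$. The same observation gives $\varphi(X_n(t))\ge\int_0^t\varphi'(t-s)\mathbf 1\{t-s<Y_n(s)\}\,ds$. Hence
$$\int_0^T\varphi(X_n(t))\,dt\ \ge\ \int_0^{T-2n}\varphi\big(Y_n(s)\wedge2n\big)\,ds.\tag{2}$$

### B. Three Classical Facts

**(F1)** Counting processes with unit intensity in a common filtration and without common jumps are independent Poisson processes. This is Watanabe's theorem [12].

**(F2)** A unit Poisson process $\Pi$ can be coupled with a Brownian motion $B$ so that $\mathbb P(\sup_{t\le T}|\Pi(t)-t-B(t)|>C\ln T+x)\le Ce^{-cx}$ for $T\ge2$ and $x\ge0$ [13], [14].

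**(F3)** Let $(a,b)$ be the two consecutive gaps of three independent standard Brownian motions. The map $(a,b)\mapsto(2a+b,\sqrt3\,b)$ turns them into an isotropic planar Brownian motion, and it turns the positive quadrant into a wedge of angle $\pi/3$. The polar angle is harmonic, so the first gap vanishes before the second with probability
$$\omega(a,b)=\frac3\pi\arctan\frac{\sqrt3\,b}{2a+b}=2\kappa\ln\Big(1+\frac ba\Big)+O\Big(\frac{b^2}{a^2}\Big).\tag{3}$$
The exit time from this wedge has finite moments of every order below $3/2$ [15].

### C. The Underlying Particle Model

A *race* consists of particles $1,2,\dots$, numbered from oldest to youngest, on the sites $0,1,2,\dots$. Particle $i$ has a position $x_i$ and a clock $\Pi_i$. The clocks are independent unit Poisson processes in a common filtration. The rules are as follows.

- Particles are born in order, and $M(t)<\infty$ of them are born by time $t$. An unborn particle counts as alive and is held at site $0$. Particles present at time $0$ may start at any sites $x_1\ge x_2\ge\cdots$.
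- When its clock rings, an alive particle jumps one site forward unless it is *held*. Holding is predictable and otherwise arbitrary.
- A jump deletes all older particles at the site that is left.
- Born particles may also be deleted in any adapted way.

Alive particles remain ordered. Under any admissible policy, the messages generated after a given time form a race, in which site $k$ stands for node $k$ and link $k$. Those among them that reach node $k$ form another race, with arrival at node $k$ playing the role of birth. In this second race each particle uses a spare clock until its birth, which (F1) permits.

The *leader* is the oldest alive particle. Since a policy can hold or delete the leader, we compare it with a *pacer* $P(t)$. The pacer starts at the leader's position and advances by one in two situations:

- The clock of the current leader rings, whether or not the leader jumps. The number $W(t)$ of these rings is a unit Poisson process, by (F1).
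- A non-leader jumps from site $P$. We call this a *push*, and $K(t)$ counts the pushes.

Thus
$$P(t)=P(0)+W(t)+K(t),\tag{4}$$
and no particle is ever ahead of the pacer. A particle that pushes becomes the leader and remains the leader until it is deleted. Each particle therefore pushes at most once, and $K(t)\le M(t)$.

## IV. Bounding the Number of Pushes

### A. Few Particles Stay Close to the Pacer

A controller could try to keep many particles in reserve just behind the front. To do so it must stop them from flushing each other, and holding them for this purpose makes them fall behind. The following potential measures this trade-off.

For an alive particle $i$, let $d_i=P-x_i\ge0$. For a non-leader $i$, let $i^-$ be the next older alive particle, and put $g_i=x_{i^-}-x_i+1\ge1$. Define
$$F(y)=1+y-\tfrac23y^{3/2}\quad(0\le y\le1),\qquad F(y)=\tfrac43\quad(y\ge1).$$
Given $T,D\ge1$ and $0<\theta\le1$, put $f(g)=F(\theta g)$, $w_i=e^{-\theta d_i}$ and
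$$V=\sum_i w_if(g_i),$$
where the sum is over the alive non-leaders with $i\le T^D$.

**Lemma IV.1.** *Let $p\ge2$ and $T^{-3/5}\le\theta\le T^{-1/2}$. In every race,*
$$\|V(T)\|_p\le C(\theta^2T)^{-2},$$
*where $C$ depends only on $p$ and $D$.*

*Proof.* Since $V\le2T^D$, we may assume that $T$ is large. We have $1\le f\le4/3$ and $0\le f(g)-f(g-1)\le\theta$. In particular,
$$e^\theta f(g-1)\ge f(g).\tag{5}$$

*Deletions do not increase $V$.* Deleting the leader only removes the term of the next particle. Deleting a non-leader $i\le T^D$ removes a term of size at least $w_i$ and raises the next term by at most $w_i/3$. Rings of particles $i>T^D$ affect $V$ only through deletions and advances of the pacer, so they do not increase $V$ either.

*Rings.* Let $u_i=w_j\,(f(g_j+1)-f(g_j))$, where $j$ is the next younger alive particle after $i$. Put $u_i=0$ if $j>T^D$. A ring of the leader $i$ changes $V$ by at most
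$$\Delta_i=-(1-e^{-\theta})V+u_i .$$
We claim that a ring of a non-leader $i\le T^D$ changes $V$ by at most
$$\Delta_i=w_i\big(e^\theta f(g_i-1)-f(g_i)\big)+u_i .$$
If $i$ is held, the claim follows from $\Delta_i\ge0$, which holds by (5). If $i$ jumps and $g_i\ge2$, it holds with equality.

Suppose that $i$ jumps and $g_i=1$, so that $i^-$ is flushed. If $i$ becomes the leader, its term disappears, and a push can only decrease the remaining terms. Otherwise its new term exceeds $w_ie^\theta f(0)$ by at most $w_ie^\theta/3\le w_i$. In this case $i^-$ was not the leader, and its term, which was at least $w_i$, disappears. The claim follows.

*Drift.* Almost everywhere, $F''(y)\le\frac12-\frac12y^{-1/2}$. Using this for $y\le2\theta g$ gives
$$f(g+1)-2f(g)+f(g-1)\le\theta^2\big(\tfrac12-\tfrac13(\theta g)^{-1/2}\big).$$
Also $(e^\theta-1)f(g-1)-(1-e^{-\theta})f(g)\le\frac32\theta^2$. Collecting the coefficient of each $w_i$, we obtain
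$$\sum_i\Delta_i\le\theta^2\sum_iw_i\big(2-\tfrac13(\theta g_i)^{-1/2}\big).$$

Let $w=\sum_i w_i$, so that $\frac34V\le w\le V$. We have $\theta(g_i-1)w_i\le\int_{d_{i^-}}^{d_i}\theta e^{-\theta x}dx$, and these intervals are disjoint. Hence $\sum_i w_i\theta g_i\le1+\theta w$. Jensen's inequality yields
$$\sum_i\Delta_i\le\theta^2\Big(2w-\frac{w^{3/2}}{3(1+\theta w)^{1/2}}\Big).\tag{6}$$

*Moments.* Put $U=1+V$. For non-leaders $0\le\Delta_i\le C\theta w_i$, and for the leader $|\Delta_i|\le2\theta V$. Thus $\sum_i\Delta_i^2\le C\theta^2U^2$. By Taylor's formula and (6), the drift of $U^p$ is at most
$$\theta^2U^p\big(C-c\min(U,1/\theta)^{1/2}\big).$$

Let $y(t)=\|U(t)\|_p$. At least half of $\mathbb EU^p$ comes from the event $U\ge y/2$. The function $y$ has no upward jumps, and its upper right derivative therefore satisfies
$$y'\le\theta^2y\,\big(C-c\min(y,1/\theta)^{1/2}\big).$$
While $y\ge1/\theta$, this gives $y'\le-c\theta^{3/2}y$. So $y$ falls below $1/\theta$ within time $C\theta^{-3/2}\ln T\le T/2$. After that, $y'\le-c\theta^2y^{3/2}$ as long as $y$ exceeds a constant. Integrating over the remaining time gives $y(T)\le C(\theta^2T)^{-2}$. ∎

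### B. Pushes per Doubling of Time

We will use the following condition on births:
$$\mathbb EM(t)^2\le C_0t^2.\tag{7}$$

**Lemma IV.2.** *Let $T\ge1$. In every race:*

*(a) For $p\ge2$, the number of pushes in $(T,2T]$ by particles $i\le T^D$ has $L^p$ norm at most $C(p,D)$.*

*(b) If (7) holds for $1\le t\le2T$, then $\mathbb EK(T)\le C\ln2T$, where $C$ depends only on $C_0$.*

*Proof.* (a) Take $\theta=T^{-1/2}$. A particle $i$ that pushes in $(T,2T]$ is an alive non-leader at time $T$. Its clock must gain at least $d_i(T)$ rings on $W$ before time $2T$. One of these two Poisson processes must therefore deviate from its mean by $d_i(T)/2$.

By the exponential maximal inequality with parameter $2p\theta$, the conditional probability of this event, given the past at time $T$, is at most $Ce^{-p\theta d_i(T)}$. By Minkowski's inequality, the conditional $L^p$ norm of the number of pushes is at most $CV(T)$. Now apply Lemma IV.1.

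(b) For $1\le S\le T$, the particles $i>S^4$ make at most $M(2S)\mathbf 1\{M(2S)>S^4\}$ pushes in $(S,2S]$. By (7),
$$\mathbb E\big[M(2S)^{3/2};\,M(2S)>S^4\big]\le4C_0.\tag{8}$$
Combine this with (a), sum over $S=1,2,4,\dots$, and use $K(1)\le M(1)$. ∎

### C. Thinning on the First Links

**Lemma IV.3.** *Suppose that all particles of a race start at site $0$, and let $N_k(t)$ be the number that have reached site $k$ by time $t\ge1$. If $\mathbb EM(t)\le2\lambda t$ and $k\ge\max(1,\Lambda-4)$, then $\mathbb EN_k(t)^2\le Ct^2$, where $C$ is an absolute constant.*

*Proof.* Put $N_0=M$. For any $j\ge1$, let $r(u)$ be the number of particles at site $j-1$ that are not held at time $u$. Then $N_j$ has intensity $r$. A jump of the $i$th oldest of these particles removes at least $i$ born particles from the site. Therefore
$$\mathbb E\int_0^t \tfrac12 r(r+1)\,du\le\mathbb EN_{j-1}(t).$$
The Cauchy–Schwarz inequality and the martingale isometry give
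$$\mathbb EN_j\le(2t\,\mathbb EN_{j-1})^{1/2},\qquad \mathbb EN_j^2\le4t\,\mathbb EN_{j-1}+2\,\mathbb EN_j .$$
Iterating the first inequality gives $\mathbb EN_j\le2t\lambda^{2^{-j}}$. Since $\lambda\le\exp(2^{\Lambda+1})$, this is at most $2e^{64}t$ for $j\ge k-1$. The second inequality completes the proof. ∎

## V. Computing the Number of Pushes in the Tandem

### A. Carriers

Extend the line beyond node $n$, which does not affect $X_n$. We treat two settings together. Born particles are never held in either of them.

**Setting (U): no window.** Particles are deleted only by flushing. Births occur at distinct positive times, independently of the clocks. They satisfy (7) for all $t\ge1$, and
$$\mathbb P(\text{no birth in }(s,s+h])\le C_0e^{-h/C_0}\qquad(s,h\ge0).\tag{9}$$

**Setting (W): $2\le I_{\max}<\infty$.** Births form a Poisson process of rate $\lambda$ on $\mathbb R$, and $M(t)$ counts those in $(0,t]$. Here we distinguish a particle from the message that it carries. When a particle enters a full site, by a jump or by birth, we delete the youngest resident. The entering particle drops its own message and takes over that of the deleted resident. We call this a *replacement*. By memorylessness, the messages move exactly as in the tandem.

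This process is well defined and stationary. Indeed, for each $k$ there are arbitrarily early times at which every born particle has rung at least $k$ times since its birth. At such times the first $k$ sites contain no born particle.

Constants in this section depend only on $C_0$ in (U), and only on $\lambda$ in (W).

An *origin* is a time $s$, with $s\ge0$ in setting (U). Let $\beta_s$ be the first birth time after $s$. The *carrier* $c_s(t)$ is the oldest particle with birth time greater than $s$ that has not been deleted by time $t$. Let $L_s(t)$ be its position. Once two carriers coincide, they coincide forever, and we say that they have *merged*.

A carrier changes either by being flushed, which advances $L_s$ by one, or by being replaced, which leaves $L_s$ unchanged. Hence $L_s$ is the pacer of the race that starts at time $\beta_s$:
$$L_s(t)=W_s(t)+K_s(t).\tag{10}$$
All three terms are zero before $\beta_s$.

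**Lemma V.1.** *Let $\varepsilon>0$. Each of the following holds w.o.p. in $T$.*

*(a) For all origins $|s|\le T$ and all $t\in[s,T]$, we have $K_s(t)\le T^\varepsilon$ and $|L_s(t)-(t-s)|\le T^{1/2+\varepsilon}$.*

*(b) For given $|s|\le T/4$ and $T^{1/2}\le H\le T^{0.59}$, at most $T^\varepsilon(H^2/T)^2$ particles born in $(s,T]$ are alive at time $T$ within distance $H$ of $L_s(T)$.*

*Proof.* Fix $D$. Outside an event of probability $CT^{2-2D}$, there are at most $T^D$ births in $[-T,T]$. By (9), w.o.p. $\beta_s-s\le T^{\varepsilon/2}$ for all the origins concerned.

For (a), we need only consider $T^D$ races, each started at a birth time, and only the first $T^D$ particles of each. Put $T_0=T^{\varepsilon/2}$. Every push takes a particle to a new record position. The number of pushes in the first $T_0$ time units of a race is thus at most the largest number of rings of one of its particles in that period. This is at most $2T_0$ w.o.p.

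By Lemma IV.2(a), the number of later pushes has $L^p$ norm $O(\ln T)$ for every $p$. Markov's inequality with large $p$, Poisson concentration for $W_s$ and a union bound prove (a).

For (b), restart the race at time $T/2$ and apply Lemma IV.1 with $\theta=1/H$. The number in question is at most $1+eV$. Apply Markov's inequality again. As $D$ was arbitrary, both statements hold w.o.p. ∎

Call a replacement at a positive time *critical* if the entering particle is $c_0$ immediately afterwards. Every change of $c_0$ is a push or a critical replacement. A replacement requires three particles to meet, and this makes critical replacements rare.

**Lemma V.2.** *In setting (W), $\mathbb E\sum_\sigma(1+L_0(\sigma))\le C$, where the sum is over the times of all critical replacements.*

The proof is given in Appendix A.

### B. Computation of the Constant

**Lemma V.3.** *For $S\ge1$, let $R(S)$ be the number of particles born in $(S,2S]$ that are $c_0$ at some time. Then*
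$$\mathbb ER(S)=2\kappa\ln2+O(S^{-1/10}).$$

*Proof.* We may assume that $S$ is large. Put $m=S^{7/4}$, $T=S^{10}$, $\delta=S^{1/10}$ and $a(s)=L_0(m)-L_s(m)$. By time $m$ most of these particles have been deleted, but distances of order $S$ have hardly changed. Precisely, the following event $\mathcal G$ belongs to the past $\mathcal F_m$ at time $m$ and holds w.o.p. in $S$:

1. $\beta_{2S}\le m$, and $|a(s)-s|\le S^{9/10}$ for all $s\in[S,2S]$;
2. at most $S^{3/5}$ particles born in $(S,2S]$ are alive at time $m$;
3. $\mathbb P\big(\max_{0\le s\le2S}K_s(T)>\delta/4\mid\mathcal F_m\big)\le1/S$.

The first two properties follow from (9) and Lemma V.1, with $H=3S$. The third follows from Lemma V.1(a) and Markov's inequality. Since $R(S)\le M(2S)$, the complement of $\mathcal G$ contributes a negligible amount, by (7).

Work on $\mathcal G$. Let $s_1<\dots<s_r$ be the birth times of the particles in property 2, and put $s_0=S$. Since $a(S)>0$, none of these particles has yet been $c_0$. The $i$th of them becomes $c_0$ if and only if $c_0$ and $c_{s_{i-1}}$ merge strictly before $c_{s_{i-1}}$ and $c_{s_i}$ do. Call this event $E_i$. At time $m$, the gaps between these three carriers are
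$$a_i=a(s_{i-1}),\qquad b_i=a(s_i)-a(s_{i-1}).$$

Up to their first merger, the three carriers use distinct clocks. Continue their ring counts afterwards with spare clocks. By (F1), we obtain three independent Poisson processes, independent of $\mathcal F_m$. By (F2), (10) and property 3, the two gaps stay within $\delta$ of Brownian gaps started from $(a_i,b_i)$. This holds up to and including the first merger, or up to time $T$ if that is earlier, with conditional probability $1-O(1/S)$.

True gaps are nonnegative, and a gap is zero when its pair merges. So if the first Brownian gap reaches $-2\delta$ by time $T$ while the second stays above $2\delta$, then $E_i$ occurs. If the same happens with the gaps exchanged, then $E_i$ fails. The probability that a given Brownian gap has not reached $-2\delta$ by time $T$ is $O(S/\sqrt T)$. Hence
$$\omega(a_i+2\delta,b_i-2\delta)-\frac CS\le\mathbb P(E_i\mid\mathcal F_m)\le\omega(a_i-2\delta,b_i+2\delta)+\frac CS,$$
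where $\omega(a,b)=0$ for $b\le0$. Along a line $a+b=\text{const}$, the function $\omega$ is Lipschitz with constant $C/(a+b)$. Thus
$$\mathbb P(E_i\mid\mathcal F_m)=\omega(a_i,b_i)+O(\delta/S).$$

The function $a$ is constant on $[s_{i-1},s_i)$, so property 1 gives $b_i\le2S^{9/10}$. Moreover $a_i\ge S/2$, $\sum_ib_i\le2S$ and $a(s_r)=a(2S)$. By (3), the sum telescopes:
$$\mathbb E[R(S)\mid\mathcal F_m]=2\kappa\ln\frac{a(2S)}{a(S)}+O(S^{-1/10})+O\Big(\frac{S^{3/5}\delta}{S}\Big)=2\kappa\ln2+O(S^{-1/10}).\qquad∎$$

### C. Pushes up to the First Delivery

Let $\tau_n$ be the time at which $L_0$ reaches $n$.

**Theorem V.4.** *In settings (U) and (W), $\mathbb EK_0(\tau_n)=\kappa\ln n+O(1)$.*

*Proof.* We may assume that $n$ is large. We first show that
$$\|K_0(2T)-K_0(T)\|_{3/2}\le C\qquad(T\ge2).\tag{11}$$
If $\beta_0\le T/2$, the interval $(T,2T]$ lies in $(\beta_0+T/2,\beta_0+2T]$, and we apply Lemma IV.2(a) and (8). Otherwise we bound the increment by $M(2T)$ and use (7), (9) and Hölder's inequality.

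Let $J$ be the largest power of two with $J\le\sqrt n$, and let $\rho$ be the time at which $c_0$ and $c_J$ merge. The number of changes of $c_0$ up to time $\rho$ equals the number of particles born in $(0,J]$ that are ever $c_0$. Sum Lemma V.3 over $S=1,2,\dots,J/2$, and use Lemma V.2 for the changes that are not pushes. This gives
$$\mathbb EK_0(\rho)=2\kappa\ln J+O(1)=\kappa\ln n+O(1).\tag{12}$$

Next we show that $\rho$ is of order $n$. At time $\beta_J$, the gap $L_0-L_J$ has mean at most $\mathbb E\beta_J+\mathbb EM(J)\le CJ$. From then until $\rho\wedge T$, the gap is nonnegative and follows a continuous-time simple random walk, up to an error that is at most $T^{1/4}$ w.o.p. Also $\mathbb P(\beta_J>T/2)\le CJ/T$. The reflection principle gives
$$\mathbb P(\rho>T)\le C(J+T^{1/4})/\sqrt T .$$

For the other tail, let $t\ge J$ and $s\in\{0,J\}$. By Lemma V.1(a) and $K_s\le M$, we have $\mathbb EK_s(t)\le C\sqrt t$. With (9) and (10), this gives $\mathbb E|L_s(t)-(t-s)|\le C\sqrt t$. Hence $\mathbb P(\rho\le t)\le C\sqrt t/J$. For $t<J$ we use the bound at $t=J$. Altogether, for integers $i\ge0$,
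$$\mathbb P(\rho>2^in)\le C2^{-i/4},\qquad \mathbb P(\rho\le2^{-i}n)\le C2^{-i/4},$$
where the second bound is for $2^i\le n$.

Split the time axis at the points $2^in$, $i\in\mathbb Z$. Hölder's inequality and (11) give
$$\mathbb E|K_0(\rho)-K_0(n)|\le \mathbb EM(4)+C\sum_{i\ge0}2^{-i/12}\le C.$$
Finally, $\tau_n\in[n/2,2n]$ w.o.p. by Lemma V.1(a). We always have $K_0(\tau_n)\le n$ and $K_0(n)\le M(n)$. By (11), it follows that $\mathbb E|K_0(\tau_n)-K_0(n)|\le C$. Together with (12), this proves the theorem. ∎

## VI. Computing Age Performance Metrics

### A. A Lower Bound for All Policies

**Theorem VI.1.** *There is an absolute constant $C$ with the following property. Let $n\ge1$ and $\lambda>0$, and let $\varphi$ be nondecreasing and 1-Lipschitz with $\varphi(0)=0$. Every admissible policy of rate $\lambda$ satisfies*
$$\liminf_{T\to\infty}\frac1T\int_0^T\mathbb E\varphi(X_n(t))\,dt\ \ge\ \mathbb E\varphi(\Gamma_\ell)-C\ln2\ell .$$
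*In particular, its long-run mean age is at least $\ell-C\ln2\ell$.*

*Proof.* The case $\ell=1$ is trivial. Otherwise put $k=\Lambda+1$ and $m=n-k=\ell-1$.

Choose $s$ uniformly in $[0,T-2n]$, independently of everything else. Consider the race of the messages generated after $s$, with time measured from $s$. For large $T$ and all $t\le4n$,
$$\mathbb EM(t)\le \frac{t\,\mathbb EG(T+2n)}{T-2n}\le2\lambda t.$$
By Lemma IV.3, the race formed by the arrivals of these messages at node $k$ satisfies (7) for $1\le t\le4n$, with an absolute constant $C_0$. Let $P=W+K$ be the pacer of this second race.

Let $\tau$ and $\Gamma_m$ be the times at which $P$ and $W$ reach $m$. Then $\tau\le\Gamma_m$. Also $\tau\le Y_n(s)$, because no particle is ahead of the pacer. Optional stopping and Lemma IV.2(b) give
$$\mathbb E[\tau\wedge2m]=\mathbb EW(\tau\wedge2m)\ge m\,\mathbb P(\Gamma_m\le2m)-\mathbb EK(2m)\ge m-C\ln2\ell .$$
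The nonnegative variable $\Gamma_m-\tau\wedge2m$ thus has mean at most $C\ln2\ell$. Therefore
$$\mathbb E\varphi(Y_n(s)\wedge2n)\ge\mathbb E\varphi(\Gamma_m)-C\ln2\ell\ge\mathbb E\varphi(\Gamma_\ell)-1-C\ln2\ell .$$
The theorem follows from (2). ∎

### B. The Age in the Tandem

**Theorem VI.2.** *(a) Fix $\lambda>0$ and $I_{\max}\in\{2,3,\dots,\infty\}$. The stationary age in the tandem satisfies*
$$\mathbb EX_n=n-\frac{3\sqrt3}{4\pi}\ln n+O(1).$$
*It can be coupled with $\Gamma_n$ so that $\mathbb E|X_n-\Gamma_n|=O(\ln2n)$. In particular, $(X_n-n)/\sqrt n$ converges in distribution to a standard normal variable.*

*(b) Let $I_{\max}=\infty$. Uniformly in $n\ge1$ and $\lambda\ge1$,*
$$\mathbb EX_n=\ell-\frac{3\sqrt3}{4\pi}\ln\ell+O(1),$$
*and there is a coupling with $\mathbb E|X_n-\Gamma_\ell|=O(\ln2\ell)$.*

*Proof.* In both settings, $n=W_0(\tau_n)+K_0(\tau_n)$. Optional stopping and Theorem V.4 give
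$$\mathbb E\tau_n=\mathbb E\beta_0+n-\mathbb EK_0(\tau_n)=n-\kappa\ln n+O(1).\tag{13}$$
Let $\beta_0+\Gamma_n$ be the time at which $W_0$ reaches $n$. Then $\tau_n\le\beta_0+\Gamma_n$, so (13) implies
$$\mathbb E|\tau_n-\Gamma_n|\le C\ln2n.\tag{14}$$

*Part (a), no window.* Messages generated before time $0$ do not affect later ones. Hence $Y_n(0)=\tau_n$ in setting (U) with Poisson births, and (1) gives the result.

*Part (a), finite window.* A particle born after time $0$ may now carry a message generated before time $0$. We have $Y_n(0)\ge\tau_n$, and it suffices to prove that $\mathbb E[Y_n(0)-\tau_n]\le C$.

The timestamp carried by a particle exceeds the birth time of every older alive particle. This holds at birth, and replacements preserve it. Let $j$ be the particle that jumps to site $n$ at time $\tau_n$, and let $s>0$ be its birth time. From then on, all messages at sites below $n$ have timestamps greater than $s$. Thus $Y_n(0)$ is at most the time at which $L_s$ reaches $n$.

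If $Y_n(0)>\tau_n$, then $j$ delivered a nonpositive timestamp, which it acquired in a replacement at a site below $n$. Just after that replacement, all older alive particles had negative birth times. The replacement was therefore critical.

Now fix any critical replacement at a site below $n$. Denote its time by $\sigma$, its entering particle by $j$, and the birth time of $j$ by $s$. For $t\ge\sigma$, put
$$Q(t)=x_j(t)+1-L_s(t)+\lambda^{-1}\mathbf 1\{t<\beta_s\}$$
while $j$ is alive, and $Q(t)=0$ afterwards.

The clock of $j$ raises $Q$ by one at rate one. Before $\beta_s$, a birth lowers $Q$ by at least $1/\lambda$ at rate $\lambda$. After $\beta_s$, the clock of $c_s$ lowers it by at least one at rate one. No other event raises it. So $Q$ is a nonnegative supermartingale.

If $j$ reaches site $n$ alive, it does so at time $\tau_n$. The conditional mean of the remaining time until $L_s$ reaches $n$ is then at most $Q(\tau_n)$. Consequently,
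$$\mathbb E\big[Y_n(0)-\tau_n;\ j\text{ reaches }n\text{ alive}\mid\mathcal F_\sigma\big]\le Q(\sigma)\le L_0(\sigma)+1+1/\lambda .$$
Sum over the critical replacements and apply Lemma V.2.

*Part (b).* If $\Lambda\le4$, then $1\le\lambda\le e^{32}$. Conditions (7) and (9) then hold with an absolute constant, and $|n-\ell|\le4$.

Otherwise put $k=\Lambda-4$. Appendix B shows that, with probability at least $1/2$, some message generated in a given unit interval reaches node $k$ within that interval. This event depends only on the messages generated in the interval. Such events are therefore independent for disjoint intervals.

It follows that the arrivals at node $k$ of the messages generated after time $0$ satisfy (9). By Lemma IV.3 they also satisfy (7). Both constants are absolute, and these arrivals are independent of the transit times on later links.

If $n\le k$, then $\ell=1$ and $\mathbb EY_n(0)\le2$. If $n>k$, apply (13) and (14) in setting (U) to the last $n-k$ links, and note that $|n-k-\ell|\le4$. ∎

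## VII. Evaluation

We now compare the discard rule with the forward-all system. The comparison is analytical.

**Theorem VII.1.** *In the forward-all system with fixed $\lambda>0$,*
$$\mathbb EX_n=n-(1+o(1))\sqrt{n\ln n}.$$
*If instead $\lambda=5^n$, then $\mathbb EX_n\le n/4+1$.*

*Proof.* Let $F_n$ be the distribution function of $\Gamma_n$. Messages travel independently, so (1) gives the known infinite-server formula (see [5])
$$\mathbb P(X_n>x)=e^{-\Psi(x)},\qquad\Psi(x)=\lambda\int_0^xF_n(u)\,du .$$
Since $\Psi$ is convex, for every $x>0$ we have
$$x-\int_0^x\Psi(u)\,du\ \le\ \mathbb EX_n\ \le\ x+\frac{e^{-\Psi(x)}}{\lambda F_n(x)}.\tag{15}$$

Put $x_a=n-a\sqrt{n\ln n}$. For $0<a<1$, Cramér's moderate deviation estimate gives $F_n(x_a-\sqrt n)=n^{-a^2/2+o(1)}$. Hence $\Psi(x_a)\ge n^{(1-a^2)/2+o(1)}$, and $\mathbb EX_n\le x_a+o(1)$. The Chernoff bound $F_n(n-y)\le e^{-y^2/2n}$ gives $\int_0^{x_1}\Psi\le\lambda\sqrt n$. Hence $\mathbb EX_n\ge x_1-\lambda\sqrt n$.

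For the last claim, take $x=n/4$ in (15) and use $F_n(n/4)\ge(1-e^{-1/4})^n\ge5^{-n}$. ∎

For fixed $\lambda$, the mean ages compare as follows.

| System | Mean age |
|---|---|
| One preemptive server per link [7] | $n+1/\lambda$ |
| Tandem with any $I_{\max}\ge2$ | $n-\kappa\ln n+O(1)$ |
| Infimum over admissible policies | $n-\Theta(\ln n)$ |
| Forward-all | $n-(1+o(1))\sqrt{n\ln n}$ |

This has two consequences for dimensioning. First, at fixed $\lambda$, enlarging the windows beyond two changes the mean age by a bounded amount, however long the path is.

Second, suppose that the mean age must be reduced to $n/2$ for large $n$. Forward-all achieves this with $\lambda=5^n$. By Theorem VI.1, every admissible policy needs
$$\lambda\ge\exp\big(2^{\,n/2-C\ln n}\big).$$
The discard rule thus turns an exponential rate requirement into a doubly exponential one.

## VIII. Related Work

The closest work is that of Rizk and Le Boudec [1], from which we take the window on non-obsolete messages and the flushing rule. Their result is exact for one stage, whereas ours is asymptotic in the number of stages. Overtaking on a single link was also studied by Kam et al. [3], Yates [4] and Inoue [5]. Kesidis et al. [6] applied Palm inversion to bufferless servers. Expressing the age through the first delivery of a recent message, as in (1), is a standard device.

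For several hops, Yates [7] showed that the age in a line of preemptive exponential servers is distributed as a sum of independent exponentials. Bedewy, Sun and Shroff [8] proved that preemptive last-generated-first-served scheduling is optimal when each link is a single exponential server. Renewal updates along a line are treated in [9], non-preemptive tandems with dropping in [10], and multihop queues with cross traffic in [11]. The line networks in these works have no parallel transit on a link, which is the source of the gain studied here.

The thinning of uncontrolled coalescing random walks is classical; see [16]. Lemma IV.1 is a bound of this kind that remains valid under arbitrary holding and deletion. Krapivsky and Ben-Naim [17] studied coalescence started from a half-line. Their front particle has no drift, whereas our front gains one site at each push.

The reduction of three Brownian particles to a wedge is well known; see [18]. The constant $2\kappa=3\sqrt3/(2\pi)$ appears in the quarter-plane hitting asymptotics of van Leeuwaarden and Raschel [19], who build on a continuum calculation by Opheusden and Redig. We use this hitting probability to count changes of the leader in the full interacting system, with a summable error.

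## IX. Conclusion

We considered a line of identical exponential links on which obsolete messages are discarded and no message is duplicated. For $\lambda\ge\mu$, the optimal mean age is $\ell-\Theta(\ln\ell)$ mean transit times as $\ell\to\infty$. For the multi-stage version of the model of [1], with fixed $\lambda$ and a window of size at least two, we found the mean age up to a bounded error, as well as the limiting distribution. Forwarding obsolete messages yields a much larger gain, at the cost of carrying the full rate $\lambda$ on every link.

We have not determined the best coefficient of $\ln\ell$ over all policies, or the exact distribution for finite $n$. Unequal links and non-exponential transit times also remain open.

## X. Appendix

### A. Proof of Lemma V.2

Let $Z(T)$ be the part of the sum with $\sigma\in(T,2T]$. Each critical replacement occurs at the birth or at a jump of a particle born after time $0$. The part of the sum with $\sigma\le2T$ therefore has a second moment that is polynomial in $T$. It thus suffices to bound $\mathbb EZ(T)$ by a negative power of $T$ for large $T$. In doing so, we may ignore events whose complements hold w.o.p.

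Put $\varepsilon=10^{-3}$ and $H=T^{1/2+2\varepsilon}$. By Lemma V.1(a), w.o.p. the following holds throughout $[T/2,2T]$: both $L_{-H}-L_0$ and $L_0-L_H$ lie in $[H/2,3H/2]$, and $1\le L_0\le3T-1$.

Consider a critical replacement at time $\sigma\in(T,2T]$. Since $I_{\max}\ge2$, just before it there are two particles at site $L_0(\sigma)$ and one at site $L_0(\sigma)-1$. By the bounds above, all three were born in $(-H,H]$. They were therefore alive at time $T/2$, within distance $3H$ of $L_{-H}(T/2)$.

By Lemma V.1(b), w.o.p. there are at most $T^{10\varepsilon}$ such particles. Each critical replacement deletes one of them, so $Z(T)\le3T^{1+10\varepsilon}$.

Condition on the past at time $T/2$, and fix three of these particles. While they are alive, they follow their own independent clocks and remain ordered. To take part in a replacement together, they must remain ordered for a time of at least $T/2$ and then have both gaps at most one.

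Put $\delta=T^\varepsilon$ and apply (F2). Up to a negligible event, the corresponding Brownian gaps, each increased by $2\delta$, must remain positive until some integer time $u\in[T/3,3T/2]$. At that time they must lie within $C\delta$ of the origin.

Let $q_u$ be the transition density of the gap process killed on leaving the quadrant, and let $\zeta$ be the exit time. The density is symmetric and is bounded by $C/u$. For $|y|\le C\delta$, monotonicity in the starting point, scaling and (F3) give
$$q_u(x,y)=\int q_{u/2}(x,z)\,q_{u/2}(z,y)\,dz\le\frac Cu\,\mathbb P_y(\zeta>u/2)\le\frac Cu\Big(\frac{\delta^2}u\Big)^{5/4}.$$
Integrate over $y$ and sum over $u$. The probability for one triple is then at most $CT^{-5/4+5\varepsilon}$. There are at most $T^{30\varepsilon}$ triples, so
$$\mathbb EZ(T)\le CT^{-1/4+45\varepsilon}.$$
This is summable over $T=1,2,4,\dots$. ∎

### B. Crossing the First Links at a High Rate

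Let $I_{\max}=\infty$ and $\Lambda\ge5$, and consider only the messages generated in $(0,1]$. We show that one of them reaches node $\Lambda-4$ by time $1$, with probability at least $1/2$.

For $0\le k\le\Lambda-4$, put $j=\Lambda-k$ and
$$h_k=32\cdot2^j\exp(-2^j)<1 .$$
The *cells* of node $k$ are the intervals $((i-1)h_k,ih_k]$ contained in $(0,1]$. Call node $k$ *dense* if each of its cells contains an informative arrival at that node. For node $0$, arrivals are generation times.

Since $\lambda\ge\exp(2^\Lambda)$, a cell of node $0$ is empty with probability $e^{-\lambda h_0}\le\exp(-2^{\Lambda+1})$.

Suppose that node $k-1$ is dense. Since $h_k/h_{k-1}\ge8$, the first half of a cell of node $k$ contains at least $h_k/(4h_{k-1})$ arrivals at node $k-1$. If one of these messages has a transit time of at most $h_k/2$, then either it or a message that flushes it reaches node $k$ within the cell. Given the arrivals at node $k-1$, the cell is thus empty with probability at most
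$$\exp\Big(-\frac{h_k^2}{8h_{k-1}}\Big)=\exp(-2^{j+1}).$$

Node $k$ has at most $\exp(2^j)$ cells. The probability that some node $k\le\Lambda-4$ is not dense is therefore at most $\sum_{j\ge4}\exp(-2^j)<1/2$. ∎
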